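# More-Capable Cognitive Radio Channels at Fixed Error Probability

Claude

*Autonomous unpublished manuscript*

## A Strong Converse, and Third-Order Asymptotics in the Regular Case

***Abstract:*** **Farsani determined the capacity region of the discrete memoryless Cognitive Radio Channel (CRC) whose cognitive receiver is more capable. We sharpen this theorem for codes with a fixed average error probability $\epsilon\in(0,1)$. For every channel in the class, the rates of a length-$n$ code exceed the region by at most $O(n^{-1/2})$.**

**The main result assumes positive transition probabilities, a rank condition, and a strict ordering of the receivers. Let $\lambda>1$ be a weight at which both optimal rates are positive and the sum-rate constraint of the cognitive receiver is slack or nondegenerately active. Then the largest value of $\log N_1+\lambda\log N_2$, where $N_1,N_2$ are the sizes of the cognitive and primary message sets, is**

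$$nC_\lambda-\sqrt n\,L+\tfrac12(1+\lambda-\gamma)\log n+r_n .$$

**Here $C_\lambda$ and $L$ have single-letter formulas, and $\gamma$ is the Lagrange multiplier of that constraint. The remainder is $O(n^\omega)$ for some $\omega<1/2$. It is bounded under a single-letter quadratic growth condition. Weights $\lambda\le1$ are covered under an additional less-noisy condition. The results apply in particular to broadcast channels.**

***Index Terms: Cognitive Radio Channels; Broadcast Channels; Superposition Coding; Strong Converse; Third-Order Asymptotics.***

# I. INTRODUCTION

Shannon's coding theorem gives the leading term in the logarithm of the size of the best point-to-point code. At a fixed error probability two further terms are known, of orders $\sqrt n$ and $\log n$. For channels with positive transition probabilities, what remains is bounded [3]–[6].

Much less is known for networks whose capacity region involves an auxiliary random variable. The usual converse builds this variable from channel outputs, so it depends on the noise. A central limit theorem requires it to be essentially a function of the codeword. We show that good codes for the more-capable CRC have this property, with an error controlled linearly by their loss in rate.

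## ➢ Elements of the Approach

- ***Mixed observations.*** Each coordinate shows, at random, the output of one receiver, the output of the other, or nothing. For a good code, the resulting mutual information is almost linear in the two probabilities. Its derivatives are computed as in the area theorem for erasure channels [15].
- ***Fluctuations of log-likelihoods.*** Near-linearity makes the log-likelihoods of the code close to sums of independent terms. Variance bounds on log-likelihoods were used in converses by Polyanskiy and Verdú [13] and by Fong and Tan [14]. We combine such a bound with the Berry–Esseen theorem of Shao and Zhang [16].
- ***A net of output distributions.*** This device of Tomamichel and Tan [5] avoids the logarithmic cost of fixing the type of the codewords.

## ➢ Previous Works

The capacity region of the more-capable CRC is Theorem III.8 of Farsani [1]. Vaezi [2] treated the same class concurrently. Both converses assume vanishing error probability. The class contains the more-capable, and hence the degraded, Broadcast Channel (BC).

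For discrete BCs the strong converse is known [10]. Liu, van Handel and Verdú [9] gave an $O(\sqrt n)$ converse for the degraded BC, without the sharp coefficient. Tan and Kosut [7] gave second-order inner bounds for superposition coding.

Exact second-order terms are known for the multiple access channel with degraded message sets [8], for the scalar Gaussian BC (Tan [11]), and for the discrete Wyner–Ziv problem (Zhou [12]). The last two are closest to the present work, and [12] also uses posteriors and a conditional Efron–Stein inequality. We know of no published determination of the logarithmic term for the discrete CRC or the discrete degraded BC.

## ➢ Contribution of This Paper

Theorem III.1 is a strong converse with an $O(n^{-1/2})$ gap, under exactly the hypothesis of [1, Th. III.8]. Theorem III.2 is the main result. Under assumptions (A1)–(A4) below, it gives the exact $\sqrt n$ term at *proper* weights. At *regular* weights it determines the optimal weighted sum of message lengths to within a bounded number of bits. Subsection III.D verifies these conditions for a family of channels with a binary cognitive input. It also gives an example with $\gamma>0$, where the logarithmic term is smaller than $\frac12\log n$ per user.

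# II. PRELIMINARIES AND CHANNEL MODEL

## II.A) Preliminaries

***Notations:*** Alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $x^\pm=\max(\pm x,0)$, $e_x$ for a unit vector, and $O_{-i}$ for a sequence with coordinate $i$ deleted. Vector inequalities hold coordinatewise. A function $\ell$ of the input is extended to distributions by $\ell(u)=\sum_xu(x)\ell(x)$. The positive constants $K,c$ may change from line to line and depend only on the channel, $\lambda$ and $\epsilon$. The length $n$ is large.

Let $g$ be a function of independent variables $\Xi_1,\dots,\Xi_n$, and let $g^{(i)}$ be a function of all of them except $\Xi_i$. The Efron–Stein inequality states that

$$\mathbb E\|g-\mathbb Eg\|^2\le e:=\sum_i\mathbb E\|g-g^{(i)}\|^2. \tag{II-1}$$

***Lemma II.1)*** *Let $Z=\sum_i\xi_i(\Xi_i)+g$ take values in $\mathbb R^d$, $d\le3$. Suppose that $\|\xi_i\|\le K$ and $\hat\Sigma:=\frac1n\sum_i\operatorname{Cov}\xi_i\succeq cI$. Then the laws of $(Z-\mathbb EZ)/\sqrt n$ and $\mathcal N(0,\hat\Sigma)$ differ by at most $K(1+\sqrt e)/\sqrt n$ on convex sets.*

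*Proof of Lemma II.1)* We use [16, Th. 2.1]. Let $S=\sum_iS_i(\Xi_i)$ have centered terms and identity covariance. Let $R$ be a function of all the variables, and let $R^{(i)}$ omit $\Xi_i$. That theorem bounds the distance on convex sets between $S+R$ and a standard Gaussian by a constant, depending only on $d$, times

$$\sum_i\mathbb E\|S_i\|^3+\mathbb E\big[\|S\|\,\|R\|\big]+\sum_i\mathbb E\big[\|S_i\|\,\|R-R^{(i)}\|\big].$$

Take $S_i=(n\hat\Sigma)^{-1/2}(\xi_i-\mathbb E\xi_i)$ and $R=(n\hat\Sigma)^{-1/2}(g-\mathbb Eg)$. The first term is $O(n^{-1/2})$. The others are at most $K\sqrt{e/n}$, by (II-1) and the Cauchy–Schwarz inequality. ■

***Lemma II.2)*** *Let $X^n$ be a function of $M=(M_1,M_2)$, and let $O$ be the output of a memoryless channel with input $X^n$. Suppose that some guess of $M_j$ from $O$ is correct with probability at least $p_0$ given each value of $M$. If $S$ is the other message or a constant, then*

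$$p_0H(M_j|S,O)\le1+\Big(\sum_i\mathbb E\log^2\frac{\Pr(O_i|M_j,S,O_{-i})}{\Pr(O_i|S,O_{-i})}\Big)^{1/2}\le K\sqrt n .$$

*Proof of Lemma II.2)* Put $g=-\log\Pr(M_j|S,O)$, and let $\mathcal G$ be the event of a correct guess. Since $-x\log x\le1$, we have $\mathbb E[g1_{\mathcal G}]\le1$. Hence

$$p_0\mathbb Eg\le\mathbb E\big[\mathbb E[g|M]1_{\mathcal G}\big]\le1+\mathbb E\big|g-\mathbb E[g|M]\big|.$$

Apply (II-1) given $M$, with $g^{(i)}=-\log\Pr(M_j|S,O_{-i})$. The last inequality of the lemma holds because $x\log^2x$ is bounded on $[0,1]$. ■

We also use two standard facts. If $p/q$ is bounded above and away from zero, then $\mathbb E_p\log^2(p/q)\le KD(p\|q)$. If one channel is more capable than another, the same is true of their $n$-fold products [17].

## II.B) The Cognitive Radio Channel

The input is $X=(X_1,X_2)$. The channel is $W(y_1,y_2|x)$, with marginals $W_1,W_2$. The messages $M_1,M_2$ are independent and uniform on sets of sizes $N_1,N_2$. The cognitive transmitter sends $X_1^n(M_1,M_2)$, the primary transmitter sends $X_2^n(M_2)$, and receiver $j$ decodes $M_j$ from $Y_j^n$.

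***Definition II.1:*** *Let $\mathcal E$ be the event that both receivers decode correctly. An $\epsilon$-code is a code with $\Pr(\mathcal E)\ge1-\epsilon$. For $\lambda>0$, $\Lambda_n(\lambda,\epsilon)$ is the maximum of $\log N_1+\lambda\log N_2$ over $\epsilon$-codes of length $n$.*

For an input distribution $u$, let $uW_j$ be the output distribution and let $I_j(u)=I(X;Y_j)$. The CRC is *more-capable* if $I_2(u)\le I_1(u)$ for all $u$. It is a BC if $X_2$ takes only one value.

# III. THE MORE-CAPABLE CRC AT FIXED ERROR PROBABILITY

## III.A) The Capacity Region: a Brief Review

A *face* is the set of input distributions under which $X_2$ takes one fixed value. Let $\mathcal D$ be the union of the faces. An auxiliary variable $U=(V,X_2)$ matters only through the posterior of $X$, which lies in $\mathcal D$. We therefore describe it by a finitely supported law $P$ on $\mathcal D$: draw $U\sim P$, and then $X\sim U$. Let $\bar P$ be the law of $X$, and define

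$$\imath=\Big(\log\frac{W_1(Y_1|X)}{UW_1(Y_1)},\ \log\frac{UW_2(Y_2)}{\bar PW_2(Y_2)},\ \log\frac{W_1(Y_1|X)}{\bar PW_1(Y_1)}\Big),$$

$$A(P)=\mathbb E\imath=\big(I(X;Y_1|U),\,I(U;Y_2),\,I(X;Y_1)\big),\qquad\Sigma(P)=\mathbb E\operatorname{Cov}(\imath|U,X),$$

$$h(P)=A_3-A_1-A_2=I(U;Y_1)-I(U;Y_2).$$

Each $A_j$ is concave in $P$. By Carathéodory's theorem, a bounded number of atoms suffices to preserve $\bar P$, $A$ and $\Sigma$. The extrema below are therefore attained.

***Proposition III.1)*** **[1, Th. III.8]** *The capacity region $\mathcal C$ of the more-capable CRC is the union over $P$ of the sets of nonnegative pairs satisfying*

$$R_1\le I(X;Y_1|X_2),\qquad R_2\le A_2,\qquad R_1+R_2\le\min(A_1+A_2,\,A_3). \tag{III-1}$$

## III.B) An Outer Bound for Every More-Capable CRC

Fix an $\epsilon$-code and put $p_0=(1-\epsilon)/2$. Let $\mathcal S$ be the set of message pairs $m$ with $\Pr(\mathcal E|m)\ge p_0$. Then $|\mathcal S|\ge p_0N_1N_2$. **In all converse arguments, $M=(M_1,M_2)$ is uniform on $\mathcal S$.** We still have $\Pr(\mathcal E)\ge1-\epsilon$.

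For $\sigma,t\ge0$ with $\sigma+t\le1$, the *observation* $O$ with parameters $(\sigma,t)$ is defined as follows. Independently for each $i$, it shows $Y_{1i}$ with probability $\sigma$, $Y_{2i}$ with probability $t$, and nothing otherwise. It also shows which choice was made. Put

$$F(\sigma,t)=I(X^n;O|M_2),\qquad\pi_i^{\sigma,t}=\Pr(X_i=\cdot\,|M_2,O_{-i})\in\mathcal D,\qquad V_j(\sigma,t)=\sum_i\mathbb EI_j(\pi_i^{\sigma,t}).$$

Showing $Y_{ji}$ in place of nothing adds $I(X_i;Y_{ji}|M_2,O_{-i})$ to the mutual information. Hence

$$\partial_\sigma F=V_1,\qquad\partial_tF=V_2. \tag{III-2}$$

If an observation with posteriors $\pi_i$ is a coordinatewise degraded version of one with posteriors $\pi_i'$, then

$$V_j-V_j'=\sum_i\mathbb ED(\pi_i'W_j\|\pi_iW_j)\ge\tfrac12\sum_i\mathbb E\|(\pi_i'-\pi_i)W_j\|^2. \tag{III-3}$$

Thus $V_1,V_2$ are nonincreasing in both arguments, and $F$ is concave in each argument.

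***Theorem III.1)*** *For every more-capable CRC and $\epsilon\in(0,1)$, the rates $R_j=\frac1n\log N_j$ of every $\epsilon$-code satisfy*

$$\big((R_1-K/\sqrt n)^+,\,(R_2-K/\sqrt n)^+\big)\in\mathcal C .$$

*Proof of Theorem III.1)* Lemma II.2 gives $H(M_j|Y_j^n)\le K\sqrt n$. By the more-capable condition, also $H(M_2|M_1,Y_1^n)\le H(M_2|M_1,Y_2^n)\le K\sqrt n$. Let $P$ be the law of $\pi_i^{1-t,t}$ with $i$ and $t$ uniform. Since $|\mathcal S|\ge p_0N_1N_2$, the following hold up to $K\sqrt n$:

$$\log N_1\le F(1,0),\qquad\log N_2\le nI_2(\bar P)-F(0,1),\qquad\log N_1N_2\le nA_3 .$$

By (III-2) and the monotonicity of $V_2$,

$$F(1,0)-F(0,1)=n\big[A_1-I(X;Y_2|U)\big],\qquad F(0,1)\ge nI(X;Y_2|U).$$

Finally, $F(1,0)\le nI(X;Y_1|X_2)$. Together these give (III-1) up to $K/\sqrt n$. ■

## III.C) The Third-Order Expansion

In this subsection we assume the following.

- **(A1)** $W(y_1,y_2|x)>0$ for all arguments.
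- **(A2)** For each $x_2$, the rows $W_1(\cdot|x_1,x_2)$, indexed by $x_1$, are linearly independent.
- **(A3)** For some $\eta<1$, $I_2(u)\le\eta I_1(u)$ for all $u$.
- **(A4)** Either $\lambda>1$, or there is $\rho>1$ such that $\rho I(V;Y_2|X_2)\le I(V;Y_1|X_2)$ for all laws of $(V,X)$.

For $0\le\gamma\le\min(1,\lambda)$ put $\theta=(1-\gamma,\lambda-\gamma,\gamma)$, so that $\theta\cdot A=A_1+\lambda A_2+\gamma h$. The maximum of $R_1+\lambda R_2$ over $\mathcal C$ is

$$C_\lambda=\max_P\min_\gamma\theta\cdot A(P)=\min_\gamma\max_P\theta\cdot A(P). \tag{III-4}$$

Indeed, for $\lambda>1$ the best point of (III-1) is $(\min(A_1,A_3-A_2),A_2)$. For $\lambda\le1$, (A4) shows that $U=X_2$ maximizes $A_1+A_2$ for a given input law. The best point for that law is then $(A_1,\min(A_2,A_3-A_1))$ with $U=X_2$. The second equality in (III-4) is the minimax theorem.

Let $\Pi$ be the set of laws attaining the outer maximum in (III-4).

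***Definition III.1:*** *The weight $\lambda$ is* proper *if $A_1,A_2>0$ on $\Pi$ and one of the following holds.*

- **(S)** *$h>0$ on $\Pi$. We then set $\gamma=0$ and $d=2$.*
- **(T)** *The outer minimum in (III-4) is attained at some $\gamma\in(0,\min(1,\lambda))$, and $\mathbb E[\imath_3-\imath_1-\imath_2|U,X]$ is not identically zero for any $P\in\Pi$. We then set $d=3$.*

In case (S) the constraint $R_1+R_2\le I(X;Y_1)$ is slack. In case (T) it is tight, and the stated condition says that the gradient of $h$ does not vanish.

From now on $\Sigma(P)$ is restricted to the first $d$ coordinates, and $\Phi_P$ is the distribution function of $\mathcal N(0,\Sigma(P))$. Fix $P^*\in\Pi$, put $q_j=\bar P^*W_j$, and define

$$\ell(x)=C_\lambda-\theta_2D(W_2(\cdot|x)\|q_2)-\theta_3D(W_1(\cdot|x)\|q_1),\qquad\phi(u)=\ell(u)-\theta_1I_1(u)+\theta_2I_2(u).$$

***Definition III.2:*** *A proper weight is* regular *if the zero set $\mathcal Z$ of $\phi$ in $\mathcal D$ is finite and $\phi(u)\ge c\operatorname{dist}(u,\mathcal Z)^2$ on $\mathcal D$.*

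***Theorem III.2)*** *Assume (A1)–(A4). Let $\lambda$ be proper and $\epsilon\in(0,1)$. Put*

$$L=\min\Big\{\sum_{j\le d}\theta_jz_j:\ P\in\Pi,\ z\in\mathbb R^d,\ \Phi_P(z)\ge1-\epsilon\Big\}.$$

*Then*

$$\Lambda_n(\lambda,\epsilon)=nC_\lambda-\sqrt n\,L+\frac{1+\lambda-\gamma}{2}\log n+r_n, \tag{III-5}$$

*where $-K\le r_n\le Kn^\omega$ for some $\omega<1/2$. If $\lambda$ is regular, then $|r_n|\le K$.*

***Remarks III.1:***

1. The optimal law need not be unique, even at a regular weight.
2. The constraint that is tight in case (T) is the one that distinguishes the more-capable region from the less-noisy one [1, Remarks III.9].
3. The lower bound is attained by constant-composition superposition coding.

The converse rests on three lemmas. The first collects single-letter facts. Define

$$\Psi(w)=\max\{\Phi_P(z):P\in\Pi,\ \theta\cdot z=w\},\qquad\operatorname{gap}(P)=C_\lambda-\theta\cdot A(P)+\gamma h(P)^2 .$$

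Direct computation gives

$$C_\lambda-\theta\cdot A(P)=\int\phi\,dP+\theta_2D(\bar PW_2\|q_2)+\theta_3D(\bar PW_1\|q_1). \tag{III-6}$$

***Lemma III.1)*** *Let $\lambda$ be proper.*

*a) There are $\rho>1$ and linear functions $\ell_0,\ell_1$ such that $\mu:=\theta_1-\theta_2/\rho\ge0$ and $\ell=\mu\ell_0+(\theta_2/\rho)\ell_1$, with $I_1\le\ell_0$ and $I_1-\rho I_2\le\ell_1$ on $\mathcal D$. If $\lambda\le1$, then $\lambda$ is regular.*

*b) $\Sigma(\Pi)$ is a compact set of nonsingular matrices. The function $\Psi$ is Lipschitz, its slope is bounded below by a positive constant on each bounded interval, and $\Psi(L)=1-\epsilon$.*

*c) For some $\beta\in(0,1]$, $\operatorname{dist}(\Sigma(P),\Sigma(\Pi))\le K\operatorname{gap}(P)^{\beta/2}$ for all $P$. If $\lambda$ is regular, one may take $\beta=1$.*

*Proof of Lemma III.1)* See the Appendix. ■

The second lemma extracts an auxiliary sequence that depends only on the messages. Put $s_0=(1+1/\rho)/2$. For $s\in[s_0,1]$ let

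$$\Delta=\Delta(s)=\mathbb E\sum_i\ell(X_i)+\theta_2F(0,1)-\theta_1\frac{F(s,0)}s,$$

and let $\dot\Delta$ be its derivative in $s$. Define

$$\hat u_i=\mathbb E\big[\pi_i^{0,1/4}\big|M\big],\qquad\mathsf e_j(\sigma,t)=\sum_i\mathbb E\|(\pi_i^{\sigma,t}-\hat u_i)W_j\|^2 .$$

***Lemma III.2)*** *For every law of $M$ we have $\Delta,\dot\Delta\ge0$. Moreover, with constants independent of $s$:*

*a) $\sum_i\mathbb E\phi(\hat u_i)\le K\Delta$.*

*b) $\int_0^s\mathsf e_1(\sigma,0)\,d\sigma+\int_0^1\mathsf e_2(0,t)\,dt\le K\Delta$.*

*c) $\mathsf e_1(\sigma,0)\le K(\Delta+\dot\Delta)$ for $1/\rho\le\sigma\le s$.*

*d) $\mathsf e_2(0,1)\le K\Delta$.*

*Proof of Lemma III.2)*

*Step 1: $F$ is almost linear.* Put $a=F(s,0)/s$, define $b$ by $a-\rho b=\mathbb E\sum_i\ell_1(X_i)$, and let $G=F-a\sigma-bt$. Since $\mathbb E\ell_1(\pi_i)=\mathbb E\ell_1(X_i)$, every observation satisfies

$$V_1-\rho V_2\le a-\rho b. \tag{III-7}$$

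Hence $G$ is nonincreasing in the direction $(1,-\rho)$. By concavity, $G(\sigma,0)\ge0$ for $\sigma\le s$. It follows that $G\ge0$ on the triangle

$$\mathsf T=\{\sigma,t\ge0:\ \sigma\le s(1-t)\}.$$

Now

$$\Delta=\mu\Big(\mathbb E\sum_i\ell_0(X_i)-a\Big)+\theta_2G(0,1).$$

The bracket is nonnegative because $V_1\le\mathbb E\sum_i\ell_0(X_i)$. Thus $0\le G(0,1)\le\Delta/\theta_2$. Also $\dot\Delta=\theta_1(a-V_1(s,0))/s\ge0$.

On the segment $\sigma=(1-t)/\rho$ we have $G\le G(0,1)$. This segment cuts each horizontal section of $\mathsf T$ at relative position $1/(\rho s)$, which is bounded away from $0$ and $1$. On each section $G$ is concave and nonnegative. Therefore

$$0\le G\le K\Delta\quad\text{on }\mathsf T. \tag{III-8}$$

*Step 2: derivatives.* Comparing derivatives with chords in (III-8) gives the following.

- $V_2(0,\frac14)=b+O(\Delta)$. By (III-7), this implies $V_1(0,\frac14)\le a+K\Delta$.
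- $V_1(\sigma,0)\le a+K\Delta$ for $\sigma\ge\min(\frac14,\frac1\rho)$.
- $V_1(\sigma,t)\ge a-K\Delta$ whenever $s(1-t)-\sigma\ge c$.

Since $s>\frac12$, we get $V_1=a+O(\Delta)$ at $(0,\frac14)$, $(0,\frac12)$, $(\frac14,\frac14)$ and $(\frac14,0)$. The total variation of a nonnegative concave function is at most twice its maximum. Hence also

$$\int_0^s|V_1(\sigma,0)-a|\,d\sigma+\int_0^1|V_2(0,t)-b|\,dt\le K\Delta. \tag{III-9}$$

*Step 3: the posteriors hardly depend on the noise.* Take two observations $O,O'$ with parameters $(0,\frac14)$, independent given $M$. A coordinate is unused by both with probability $9/16$. So there is a third such observation $O''$ whose coordinates avoid those of $O$ and $O'$.

Each of $(O,O'')$ and $(O',O'')$ is equivalent to an observation with parameters $(0,\frac12)$. Apply (III-3) along the chain $O,\ (O,O''),\ O'',\ (O',O''),\ O'$. For the posteriors $\pi_i,\pi_i'$ of $O,O'$ this gives

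$$\mathsf e_1(0,\tfrac14)=\tfrac12\sum_i\mathbb E\|(\pi_i-\pi_i')W_1\|^2\le K\Delta .$$

By (A2), $\sum_i\mathbb E\|\pi_i^{0,1/4}-\hat u_i\|^2\le K\Delta$, and so $\mathsf e_2(0,\frac14)\le K\Delta$. By Step 2,

$$\sum_i\mathbb E\phi(\pi_i^{0,1/4})=\mathbb E\sum_i\ell(X_i)-\theta_1a+\theta_2b+O(\Delta)\le K\Delta .$$

The function $\phi$ has bounded second derivatives by (A1). Taylor expansion about the conditional mean $\hat u_i$ proves a).

By (III-3), the values of $\sqrt{\mathsf e_j}$ at two comparable observations differ by at most $\sqrt{2|V_j-V_j'|}$. Passing through $(\frac14,\frac14)$ gives $\mathsf e_1(\frac14,0)\le K\Delta$. Part b) now follows from (III-9). Part c) follows from $V_1(\sigma,0)\ge V_1(s,0)=a-s\dot\Delta/\theta_1$.

*Step 4: the corner $(0,1)$.* Chords do not control the derivative here, so we use a channel slightly better than $W_2$. Fix $\kappa\in(1/\rho,s_0)$ and put

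$$W_3=\frac{W_2-\alpha/|\mathcal Y_2|}{1-\alpha}.$$

Recall that $D(p\|q)=\int_0^1(1-x)\sum_y\frac{(p_y-q_y)^2}{q_y+x(p_y-q_y)}\,dx$. By this formula and (A1), for small $\alpha>0$ the matrix $W_3$ is a channel and

$$D(uW_2\|u'W_2)\le D(uW_3\|u'W_3)\le\kappa\rho\,D(uW_2\|u'W_2)\quad\text{for all }u,u'.$$

Keep $t=\frac14$, and also allow a coordinate to show an output of $W_3$, with probability $r$. Formulas (III-2), (III-3) and (III-7) extend to these observations. Put

$$\mathsf D_j(\sigma,r)=V_j(0,\tfrac14,0)-V_j(\sigma,\tfrac14,r)\ge0,\qquad j=1,2,3.$$

By (III-7) and Step 2, $\rho\mathsf D_2\le\mathsf D_1+K\Delta$. By (III-3), it follows that $\mathsf D_2\le\mathsf D_3\le\kappa\mathsf D_1+K\Delta$.

The form $\mathsf D_1d\sigma+\mathsf D_3dr$ is exact. Integrating it around the triangle with vertices $(0,0)$, $(\frac34\kappa,0)$ and $(0,\frac34)$ gives

$$\int_0^{3/4}\mathsf D_3(0,r)\,dr\le\int_0^{3\kappa/4}\mathsf D_1(\sigma,0)\,d\sigma+K\Delta\le K\Delta,$$

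where the last step uses Step 2. Since $\mathsf D_3(0,r)$ is nondecreasing, it is at most $K\Delta$ at $r=\frac34(1-\alpha)$.

At this value of $r$, filling the empty coordinates with uniform symbols produces an output of $W_2^n$. Hence $V_2(0,\frac14)-V_2(0,1)\le\mathsf D_2(0,r)\le K\Delta$, which proves d). ■

The cognitive receiver is not asked to decode $M_2$. The third lemma shows that, given $M_1$, it nearly does.

***Lemma III.3)*** *For $M$ uniform on $\mathcal S$,*

$$H(M_2|M_1,Y_1^n)\le K,\qquad\sum_iI(X_i;Y_{1i}|M_1,Y_{1,-i})\le K .$$

*Proof of Lemma III.3)* Put $r_0=(1-\eta)/2$ and let $0\le r\le r_0$. Let $O_i$ show $Y_{2i}$ and, with probability $r$, also a conditionally independent output $Y_{1i}'$ of $W_1$. For any input law $u$, (A3) gives

$$I(X_i;O_i)\le(\eta+r)I_1(u),\qquad I(X_i;Y_{1i}'|Y_{2i})\ge(1-\eta)I_1(u). \tag{III-10}$$

Let $\mathsf H(r)=H(M_2|M_1,O)$. As in (III-2),

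$$-\mathsf H'(r)=\sum_iI(X_i;Y_{1i}'|M_1,O_{-i},Y_{2i}).$$

Likelihood ratios are bounded by (A1). So Lemma II.2 and (III-10) give $p_0\mathsf H\le1+K\sqrt{-\mathsf H'}$. If $\mathsf H(r_0)\ge2/p_0$, then $(1/\mathsf H)'\ge c$ on $[0,r_0]$. In either case $\mathsf H(r_0)\le K$.

Let $\mathsf H_1(\sigma)$ be the entropy of $M_2$ given $M_1$ and the observation with parameters $(\sigma,0)$. By (III-10) and the product property of the more-capable order, $\mathsf H_1(1-r_0)\le\mathsf H(r_0)$. The function $\mathsf H_1$ is nonnegative, nonincreasing and convex. Thus $\mathsf H_1(1)$ and $-\mathsf H_1'(1)$ are bounded, and these are the two quantities in the lemma. ■

*Proof of Theorem III.2)* The direct part is in the Appendix. For the converse, fix an $\epsilon$-code. Put $N_3=N_1N_2$ and

$$v=\frac{1}{\sqrt n}\Big(nC_\lambda+\frac{1+\lambda-\gamma}2\log n-\log N_1-\lambda\log N_2\Big).$$

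We must bound $\sqrt n(L-v)$ from above, so assume $v\le L$. The parameter $s\in[s_0,1]$ is chosen at the end, and no constant depends on it. Third coordinates are omitted in case (S).

*Step 1: test statistics.* Independently for each $i$, put $i$ in both of two sets $B,B'$ with probability $2s-1$. Otherwise put it in exactly one of them, chosen uniformly.

For $j=1,2$, consider the distributions $\hat q=q_j+k/\sqrt n$, where $k$ is an integer vector with zero sum. Give them weights $w_j(\hat q)=c\,e^{-\|k\|^2/4}$ of total mass at most one. Let $\bar q_j=\frac1n\sum_iW_j(\cdot|X_i)$, and let $\hat q_j$ be a net point within $K/\sqrt n$ of $\bar q_j$. Both are functions of $M$. Define

$$Z_1=\log\frac{W_1^n(Y_1^n|X^n)\Pr(Y_{1,B\cap B'}|M_2)}{\Pr(Y_{1,B}|M_2)\Pr(Y_{1,B'}|M_2)},\qquad Z_2=\log\frac{\Pr(Y_2^n|M_2)}{w_2(\hat q_2)\,\hat q_2^n(Y_2^n)},$$

$$Z_3=\log\frac{W_1^n(Y_1^n|X^n)}{w_1(\hat q_1)\,\hat q_1^n(Y_1^n)\Pr(M_2|M_1,Y_1^n)}.$$

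Since $B\cup B'$ contains every coordinate, $\Pr(y_B|m_2)\Pr(y_{B'}|m_2)/\Pr(y_{B\cap B'}|m_2)$ is a distribution on $\mathcal Y_1^n$. Also $w_j(\hat q_j)\hat q_j^n$ is dominated by the mixture over the net, which has mass at most one. Summing over the decoding sets, and using $|\mathcal S|\ge p_0N_1N_2$, gives

$$\mathbb E[1_{\mathcal E}e^{-Z_j}]\le\frac1{p_0N_j}. \tag{III-11}$$

Let $\bar Z=\mathbb E[Z|M]$ and $z_j=(\bar Z_j-\log N_j+\frac12\log n)/\sqrt n$. By (III-11) and Markov's inequality,

$$1-\epsilon\le\Pr\big[(\bar Z-Z)/\sqrt n\le z\big]+K/\sqrt n. \tag{III-12}$$

*Step 2: the conditional means.* Put $\delta=nC_\lambda-\theta\cdot\bar Z$, so that $\theta\cdot z=v-\delta/\sqrt n$. For the observation with parameters $(\sigma,t)$, let

$$f_{\sigma,t}=\mathbb E\Big[\log\frac{\Pr(O|X^n)}{\Pr(O|M_2)}\,\Big|\,M\Big].$$

Then $\bar Z_1=2f_{s,0}-f_{2s-1,0}$. By Pinsker's inequality,

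$$nD(\bar q_j\|q_j)-nD(\bar q_j\|\hat q_j)+\log w_j(\hat q_j)\ge\tfrac n8\|\bar q_j-q_j\|^2-K .$$

Consequently

$$\delta\ge\delta_0+\tau/8+\theta_3\mathbb E[\log\Pr(M_2|M_1,Y_1^n)|M]-K,$$

where

$$\delta_0=\sum_i\ell(X_i)+\theta_2f_{0,1}-\theta_1(2f_{s,0}-f_{2s-1,0}),\qquad\tau=n\big(\theta_2\|\bar q_2-q_2\|^2+\theta_3\|\bar q_1-q_1\|^2\big).$$

Let $\mathcal S'\subseteq\mathcal S$ have probability $\nu>0$, and let $\tilde F,\tilde\Delta$ refer to the uniform law on $\mathcal S'$. The difference $\mathbb E[f_{\sigma,t}|\mathcal S']-\tilde F(\sigma,t)$ is the conditional divergence between the two laws of $O$ given $M_2$. It therefore lies in $[0,\log\frac1\nu]$. Concavity gives $2\tilde F(s,0)-\tilde F(2s-1,0)\le\tilde F(s,0)/s$. Thus

$$\mathbb E[\delta_0|\mathcal S']\ge\tilde\Delta-2\log\tfrac1\nu .$$

Taking $\mathcal S'=\mathcal S$ gives $\mathbb E\delta_0\ge\Delta$. Taking $\mathcal S'=\{\delta_0<0\}$ and using $\tilde\Delta\ge0$ gives $\mathbb E\delta_0^-\le1$. With Lemma III.3 we obtain

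$$\mathbb E\delta\ge c\Upsilon-K,\qquad\mathbb E\delta^-\le K,\qquad\text{where }\Upsilon:=1+\Delta+\mathbb E\tau. \tag{III-13}$$

Given $M$, the vector $Z$ is a function of $n$ independent variables: the outputs and set memberships at each coordinate. It has bounded differences by (A1). Hence

$$p_0(\log N_j-\bar Z_j)^+\le\mathbb E[1_{\mathcal E}(\log N_j-Z_j)^+|M]+K\sqrt n .$$

The first term on the right has mean at most $1/p_0$, by (III-11). Also $\mathbb E[\theta\cdot z]\le K$, by (III-13) and $v\le L$. Since $\theta_j>0$ for $j\le d$, there is a constant $K_0\ge|L|$ such that

$$\mathbb E(\theta\cdot z+K_0)^-\le K/\sqrt n,\qquad\mathbb E\|z\|\le K. \tag{III-14}$$

By Lemma III.1b), for every real $w$,

$$\Psi(w)\le1-\epsilon-c(L-w)+K(w-L)^++c(w+K_0)^- .$$

Substitute $w=\theta\cdot z$, and note that $(w-L)^+\le\delta^-/\sqrt n$. Then (III-13) and (III-14) give

$$\mathbb E\Psi(\theta\cdot z)\le1-\epsilon-c(L-v)+(K-c\Upsilon)/\sqrt n. \tag{III-15}$$

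*Step 3: the fluctuations.* Write $Z=\sum_i\xi_i+g$, where

$$\xi_i=\Big(\log\frac{W_1(Y_{1i}|X_i)}{\hat u_iW_1(Y_{1i})},\ \log\frac{\hat u_iW_2(Y_{2i})}{\hat q_2(Y_{2i})},\ \log\frac{W_1(Y_{1i}|X_i)}{\hat q_1(Y_{1i})}\Big).$$

The coordinates of $g$ are signed sums of $\log w_j(\hat q_j)$, of $\log\Pr(M_2|M_1,Y_1^n)$, and of

$$\log\frac{\Pr(Y_{1,J}|M_2)}{\prod_{i\in J}\hat u_iW_1(Y_{1i})}\quad(J=B,\ B',\ B\cap B'),\qquad\log\frac{\Pr(Y_2^n|M_2)}{\prod_i\hat u_iW_2(Y_{2i})}. \tag{III-16}$$

Let $g^{(i)}$ be obtained by deleting the outputs at coordinate $i$. Each term in (III-16) then changes by at most $K\|(\pi_i-\hat u_i)W_j\|$, where $\pi_i$ has parameters $(s,0)$, $(2s-1,0)$ or $(0,1)$. The term $\log\Pr(M_2|M_1,Y_1^n)$ changes by

$$\log\frac{W_1(Y_{1i}|X_i)}{\Pr(Y_{1i}|M_1,Y_{1,-i})}.$$

Let $e(M)=\sum_i\mathbb E[\|g-g^{(i)}\|^2|M]$. Since $2s-1\ge1/\rho$, Lemmas III.2c), III.2d) and III.3 give

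$$\mathbb Ee(M)\le K(1+\Delta+\dot\Delta). \tag{III-17}$$

*Step 4: the covariance.* Put $\zeta=\sqrt{\Upsilon/n}$, which is bounded. Let $\hat\Sigma=\frac1n\sum_i\operatorname{Cov}(\xi_i|M)$, and let $P_M$ be the empirical law of $\hat u_1,\dots,\hat u_n$. We show that

$$\mathbb E\operatorname{dist}(\hat\Sigma,\Sigma(\Pi))\le K\zeta^\beta. \tag{III-18}$$

Reveal the outputs $Y_{1i}$ at independent uniform times $T_i\in[0,1]$. Let $\pi_i^*$ be the posterior of $X_i$ given $M_2$, the times, and the outputs revealed before $T_i$. Given $T_i=\sigma$, the pair $(M,\pi_i^*)$ has the law of $(M,\pi_i^{\sigma,0})$. By Lemma III.2b),

$$\mathbb E\sum_{T_i\le s}\|(\pi_i^*-\hat u_i)W_1\|\le K\sqrt{n\Delta}\le Kn\zeta .$$

The same holds for receiver 2, with the sum over all $i$. By the chain rule, each term in (III-16) has mean absolute value at most $Kn\zeta$. The definition of $\tau$ gives $\mathbb E\|\hat q_j-q_j\|\le K\zeta$ for the net points in use. With Lemma III.3, we conclude that $\mathbb E\|g\|\le Kn\zeta$.

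Next let $\psi$ be a Lipschitz function on $\mathcal D$ that vanishes outside one face. The sum

$$\sum_{T_i\le s}\psi(\pi_i^*)(e_{Y_{1i}}-\pi_i^*W_1)$$

is a martingale in the order of revelation, so its mean norm is $O(\sqrt n)$. By (A2), replacing $\pi_i^*$ by $\hat u_i$ costs $O(n\zeta)$. Take the conditional expectation given $M$ and use (A2) again. This yields

$$\mathbb E\Big\|\frac1n\sum_i\psi(\hat u_i)(e_{X_i}-\hat u_i)\Big\|=O(\zeta). \tag{III-19}$$

Summing over the faces extends (III-19) to every Lipschitz $\psi$.

With $\psi=1$, (III-19) shows that $\mathbb E\|\bar P_MW_j-q_j\|\le K\zeta$ for the output distributions in use. The conditional mean and covariance of $\xi_i$ are Lipschitz functions of $(\hat u_i,X_i,\hat q_1,\hat q_2)$. Replace $\hat q_j$ by $q_j$, apply (III-19), and then replace $q_j$ by $\bar P_MW_j$. We obtain

$$\mathbb E\|\hat\Sigma-\Sigma(P_M)\|\le K\zeta,\qquad\mathbb E\|\bar Z/n-A(P_M)\|\le K\zeta .$$

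In case (T),

$$\bar Z_3-\bar Z_1-\bar Z_2=\sqrt n(z_3-z_1-z_2)+\tfrac12\log n,$$

so (III-14) gives $\mathbb E|h(P_M)|\le K\zeta$. In both cases, (III-6) and Lemma III.2a) now give $\mathbb E\sqrt{\operatorname{gap}(P_M)}\le K\zeta$. Lemma III.1c) and Jensen's inequality prove (III-18).

*Step 5: conclusion.* Given $M$, the probability in (III-12) is at most

$$\Psi(\theta\cdot z)+K\frac{1+\sqrt{e(M)}}{\sqrt n}+K\operatorname{dist}(\hat\Sigma,\Sigma(\Pi)).$$

If the distance exceeds a small constant, this is trivial. Otherwise $\hat\Sigma\succeq cI$, and the bound follows from Lemma II.1, because nonsingular Gaussian laws are locally Lipschitz in the covariance, in total variation.

Take expectations and insert (III-15), (III-17) and (III-18). Since $\zeta\le K\zeta^\beta$, there are constants $K_1,c_1$ such that, for every $s\in[s_0,1]$,

$$\sqrt n(L-v)\le K_1+K_1\sqrt{\dot\Delta}+K_1n^{(1-\beta)/2}\Upsilon^{\beta/2}-2c_1\Upsilon. \tag{III-20}$$

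Put $K_2=2K_1^2/(c_1(1-s_0))$. Some $s$ satisfies $K_1\sqrt{\dot\Delta}\le c_1\Delta+K_2$. Otherwise $1/(c_1\Delta+K_2)$ would decrease by more than $c_1(1-s_0)/K_1^2=2/K_2$ on $[s_0,1]$, although it lies in $(0,1/K_2]$. For this $s$, (III-20) gives

$$\sqrt n(L-v)\le K+\sup_{x\ge0}\big(K_1n^{(1-\beta)/2}x^{\beta/2}-c_1x\big)\le Kn^{(1-\beta)/(2-\beta)} .$$

The exponent is less than $1/2$, and it is zero when $\beta=1$. ■

## III.D) Channels with a Binary Cognitive Input

***Corollary III.1)*** *Let $|\mathcal X_1|=2$, and assume (A1) and (A2). Suppose that, for some $\eta<1$, $I(V;Y_2)\le\eta I(V;Y_1)$ for all laws of $(V,X)$. Consider the weights $\lambda>0$ for which every optimal rate pair has two positive coordinates. For all but finitely many of them, and for every $\epsilon\in(0,1)$,*

$$\Lambda_n(\lambda,\epsilon)=nC_\lambda-\sqrt n\,L+\frac{1+\lambda}2\log n+O(1).$$

*Proof of Corollary III.1)* The hypothesis implies (A3) and (A4), and it gives $h>0$ whenever $A_2>0$. So the weights considered are proper, in case (S).

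Parametrize a face by $p\in[0,1]$ and put $\chi_j=-I_j''$. These are rational functions with $\chi_1>0$, and $\phi''=\theta_1\chi_1-\theta_2\chi_2$. Since $\phi\ge0$, a zero of $\phi$ at which $\phi''\ne0$ is isolated and has at least quadratic growth. At an interior zero with $\phi''=0$, we must also have $\phi'''=0$.

Regularity can therefore fail only if $\theta_1/\theta_2$ is a critical value or an endpoint value of $\chi_2/\chi_1$ on some face. There are finitely many such values, and here $\theta_1/\theta_2=1/\lambda$. ■

***Example III.1: Case (T) occurs.*** Take a binary-input BC with conditionally independent outputs. Let $W_2$ be binary symmetric with crossover probability $0.4$. Let $W_1$ be binary symmetric with crossover probability $0.01$, followed by an erasure of probability $0.96$. Conditions (A1) and (A2) hold, and

$$\chi_1(p)=\frac{0.153664}{1-0.9604(1-2p)^2},\qquad\chi_2(p)=\frac{0.16}{1-0.04(1-2p)^2}.$$

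Let $C=I_1(\frac12)>0.025$ be the capacity of $W_1$. The function $C-I_1(p)$ is a power series in $(1-2p)^2$ with nonnegative coefficients, so $I_1(p)\ge4Cp(1-p)$. Since $\chi_2\le\frac16$, we have $I_2(p)\le p(1-p)/12$. Thus (A3) holds.

Because $\chi_2(\frac12)>\chi_1(\frac12)$, some $P$ with uniform input has $h(P)<0$, that is, $A_1+A_2>C$. Hence $C<C_\lambda\le\lambda C$ for $\lambda>1$, and $\gamma=0$ is not a minimizer in (III-4) when $\lambda$ is close to $1$. For such $\lambda$, every law in $\Pi$ has $h\le0$ and $A_2>0$. By (A3), $U$ then does not determine $X$. So $A_1>0$. Also $\gamma\ne1$, since $\gamma=1$ would force $I(X;Y_2|U)=0$.

Let $u$ be an interior atom of a law in $\Pi$, and let $u'$ be another atom. As $u$ is an interior zero of $\phi\ge0$,

$$\phi(u')=\theta_1D(u'W_1\|uW_1)-\theta_2D(u'W_2\|uW_2).$$

Suppose that $\mathbb E[\imath_3-\imath_1-\imath_2|U,X]$ vanished. Averaging its values at $U=u'$ and at $U=u$ over $X\sim u'$ would show that the two divergences are equal. Then $\phi(u')<0$, which is impossible. So (T) holds.

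The only critical value of $\chi_2/\chi_1$ exceeds $1>\theta_1/\theta_2$. Its endpoint value is its minimum. If $\theta_1/\theta_2$ equaled that value, $\phi$ would be strictly concave and could have no interior zero. By the criterion in the proof of Corollary III.1, every $\lambda>1$ close to $1$ is regular. Thus (III-5) holds with bounded remainder and $0<\gamma<1$.

# CONCLUSION

The capacity region of the more-capable CRC is unchanged at any error probability below one, with an excess of at most $O(n^{-1/2})$. Under (A1)–(A4), superposition coding attains the optimal $\sqrt n$ term at proper weights, and it is optimal to within a bounded number of bits at regular weights. When one of these assumptions fails, or the weight is not proper, only Theorem III.1 is proved. We have not treated the CRC whose primary receiver is the more capable one.

# APPENDIX

➢ ***Proof of Lemma III.1***

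We first check that $\max_P\theta\cdot A=C_\lambda$ and $\Pi=\{P:\operatorname{gap}(P)=0\}$. In case (T) this follows from (III-4), because $\gamma$ is interior. In case (S), a law in $\Pi$ is a local maximizer of the concave function $A_1+\lambda A_2$ along every segment, hence a global one. If another maximizer had $h<0$, the segment joining the two would contain a point of $\Pi$ with $h=0$, contrary to (S).

a) By (III-6), $\int\phi\,dP^*=0$. Mix $P^*$ with a small mass at $u\in\mathcal D$. The divergences in (III-6) are of second order in that mass, so $\phi(u)\ge0$.

If $\lambda>1$, take $\rho=\theta_2/\theta_1$, $\ell_1=\ell/\theta_1$ and $\ell_0=\log|\mathcal Y_1|$.

If $\lambda\le1$, take $\rho$ from (A4). Then $\mu>0$, and $I_1-\rho I_2$ is concave on each face. By (A2), $\phi$ is strongly convex on each face, so $\lambda$ is regular. On each face, let $\ell_0$ be the tangent of $I_1$ at the minimizer of $\phi$. The convex function $\phi-\mu(\ell_0-I_1)$ has the same value and gradient as $\phi$ at that point, so it is nonnegative. It equals $(\theta_2/\rho)(\ell_1-I_1+\rho I_2)$, where $\ell_1=\rho(\ell-\mu\ell_0)/\theta_2$.

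b) Compactness follows from the bound on the number of atoms. Suppose that $\alpha\cdot\imath$ is constant given $(U,X)$, with $\alpha_3=0$ in case (S). By (A1), $\alpha_2\imath_2$ and $\alpha_1\imath_1+\alpha_3\imath_3$ are then separately constant in the outputs. Since $A_2>0$, we get $\alpha_2=0$. Since $A_1>0$, some atom charges two inputs with different rows of $W_1$. Comparing them gives $\alpha_1+\alpha_3=0$. In case (T), $I(U;Y_1)=A_2>0$ then forces $\alpha_1=0$. So $\Sigma(P)$ is nonsingular.

The functions $\Phi_P$, $P\in\Pi$, are therefore uniformly Lipschitz, and so is $\Psi$. For $w$ in a bounded interval, the maximizing $z$ is bounded below, and hence bounded because $\theta\cdot z=w$. On bounded sets $\partial\Phi_P/\partial z_1\ge c$, which gives the slope bound. Finally, $\Psi$ increases from $0$ to $1$, so $\Psi(L)=1-\epsilon$.

c) Laws with a fixed number of atoms are parametrized by a finite union of polytopes. By (A1), $\operatorname{gap}$ and $\Sigma$ are real analytic near this set. The Łojasiewicz inequality [18, Th. 6.4] bounds the distance to the zero set of such a function by a constant times a positive power of its absolute value. Since $\Sigma$ is Lipschitz, the first claim follows.

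Now let $\lambda$ be regular. By (III-6), $\Pi$ consists of the laws on $\mathcal Z$ that satisfy $\bar PW_2=q_2$ and, in case (T), also

$$\bar PW_1=q_1,\qquad\int\big[D(uW_1\|q_1)-D(uW_2\|q_2)\big]\,dP(u)=0 .$$

These conditions are linear in $P$. Given any $P$, move each atom to a nearest point of $\mathcal Z$. By (III-6) and quadratic growth, this changes $\Sigma$ by at most $K\sqrt{\operatorname{gap}(P)}$. The new law violates the linear conditions by at most $K\sqrt{\operatorname{gap}(P)}$. By Hoffman's theorem [19], the distance to the solution set of a consistent linear system is at most a constant times the violation. This gives $\beta=1$. ■

➢ ***Proof of the Direct Part of Theorem III.2***

*Choice of the type.* Take $P\in\Pi$ and $z$ with $\Phi_P(z)=1-\epsilon$ and $\theta\cdot z=L$. Regard $P$ as a joint law of $(U,X)$, and consider joint laws with the same support. Among them, $\theta\cdot A$ is smooth and stationary at $P$.

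In case (S), let $P_n$ be an $n$-type within $O(1/n)$ of $P$. In case (T), the gradient of $h$ is $\mathbb E[\imath_3-\imath_1-\imath_2|U,X]$. It has mean zero and does not vanish, so it is not constant. (With stationarity, this also shows that $\gamma$ is unique.) We can therefore choose an $n$-type $P_n=P+O(n^{-1/2})$ with

$$nh(P_n)=\sqrt n(z_3-z_1-z_2)+\tfrac12\log n+O(1).$$

In both cases $n\,\theta\cdot A(P_n)=nC_\lambda+O(1)$.

For a constant $K_3>0$, put $t_j=nA_j(P_n)-\sqrt nz_j-K_3$ for $j\le d$, and $N_j=\lfloor\sqrt n\,e^{t_j}\rfloor$ for $j=1,2$. In case (S), put $t_3=\log N_1N_2$. In case (T), the choice of $P_n$ gives $\log N_1N_2=t_3+\frac12\log n-K_3+O(1)$. Thus $N_1N_2\le K\sqrt n\,e^{t_3}$ in both cases, and $\log N_1+\lambda\log N_2$ equals the first three terms of (III-5) up to $O(1)$.

*Encoding and decoding.* Draw $N_2$ cloud centers $U^n(m_2)$ independently and uniformly from their type class. Each determines $X_2^n(m_2)$. Around each center, draw $N_1$ satellites $X^n(m_1,m_2)$ independently and uniformly from the conditional type class.

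Let $S_j$ be the sum over the coordinates of $\imath_j$, computed under $P_n$. Receiver 2 chooses a center with $S_2\ge t_2$. Receiver 1 chooses a pair with $S_1\ge t_1$ and $S_3\ge t_3$.

*Analysis of the error probability.* Apply Lemma II.1 with $g=0$. The transmitted pair passes all three tests with probability at least

$$1-\epsilon+(cK_3-K)/\sqrt n,$$

where $c,K$ do not depend on $K_3$. In case (S), the third test fails with exponentially small probability because $h(P)>0$.

Except with exponentially small probability, every pair $(u,y_1)$ and every $y_2$ occurs at least $cn$ times. Fix such outputs. We claim that

$$\Pr[S_j\ge t_j]\le Ke^{-t_j}/\sqrt n \tag{A-1}$$

for a wrong satellite in the true cloud ($j=1$), a wrong center ($j=2$), and a satellite in a wrong cloud ($j=3$).

In each case the wrong word has a product law conditioned on $k$ free symbol counts. By Stirling's formula, the conditioning event $\mathcal T$ has probability at least $cn^{-k/2}$. Change the product law to the product of the posteriors given the outputs, and given the center when $j=1$. The likelihood ratio is $e^{S_j}$, so

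$$\Pr[S_j\ge t_j]\le Kn^{k/2}\,\tilde{\mathbb E}\big[e^{-S_j}1\{S_j\ge t_j\}1_{\mathcal T}\big].$$

Under the new law, the $k$ counts together with $S_j$ form a sum of independent bounded vectors with covariance at least $cnI$. Indeed, the counts alone are nondegenerate. A null direction involving $S_j$ would make $\imath_j$ a function of the drawn symbol plus a function of the output, given $U$ when $j=1$. By (A1), this would force $A_j=0$.

The characteristic function of this vector is therefore at most $e^{-cn\|x\|^2}$ in modulus on a fixed ball about $x=0$. Esseen's inequality [20] bounds the probability of any unit cube by a constant times the integral of that modulus over the ball. The integral is $O(n^{-(k+1)/2})$. Summing over unit intervals of $S_j$ above $t_j$ proves (A-1).

By (A-1) and the union bound, some wrong word passes its tests with probability at most $K/\sqrt n$. For large $K_3$, the error probability averaged over the codebooks is at most $\epsilon$. Hence an $\epsilon$-code of the stated sizes exists. ■
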